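\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,parskip,cite}
\usepackage[scale=0.75]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\>{\rangle}
\def\<{\langle}
\def\poly{{\rm poly}}
\def\polylog{{\rm polylog}}
\def\tr{{\rm tr}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\def\O{\mathcal{O}}
\def\L{\mathcal{L}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}

\begin{document}
\title{Quantum algorithm for finding local minima in non-convex least squares without state read-out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum algorithm that finds an approximate local minimum of $\frac12\|F(z)\|^2$, where $F$ is any polynomial map of constant degree on $\C^d$ with block-encoded coefficients. It outputs amplitude-encoded copies of one random point whose gradient is at most $\epsilon$ and whose Hessian is at least $-\epsilon$. It uses $\poly(1/\epsilon)$ queries, independently of $d$, and $\poly(1/\epsilon,\log d)$ gates. Nothing is assumed about convexity, rank, eigenvalue gaps or the strength of the nonlinearity. Without such assumptions, earlier amplitude-encoded methods have cost exponential in the number of iterations. The proof rests on a dimension-free mean-field estimate whose error grows only linearly in time, even along unstable trajectories. The same estimate simulates nonlinear Schr\"odinger equations in polynomial time with small backward error. We also prove that this is impossible for gradient flows of general time-dependent quartics.
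\end{abstract}

\section{Introduction}

In non-convex optimization one usually gives up on the global minimum and asks for a point that satisfies
\[
\|\nabla f(z)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(z))\ge-\epsilon .
\]
We call such a point an \emph{$\epsilon$-local minimum}. Classical methods reach one in a number of iterations polynomial in $1/\epsilon$ \cite{NP,Jin}. Each iteration handles a vector with $d$ entries.

Zhang, Hsieh, Liu and Tao \cite{ZHLT} showed that the critical step, finding a \textbf{negative curvature direction}, takes quantum time $\polylog(d)$ when the Hessian has low rank and is stored in a suitable data structure. They proposed keeping the iterate as a quantum state, and designed a read-out procedure to make the update possible. They did not obtain a complete optimization algorithm, and two obstacles stand in the way of one. A nonlinear update consumes several copies of the current iterate, so $T$ updates consume exponentially many. Moreover, negative curvature separates nearby trajectories exponentially fast, and following an unstable trajectory accurately can require exponentially many queries \cite{CY,Liu,BW}.

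An optimizer does not need the exact trajectory. It needs its copies to agree on \emph{some} approximate trajectory. We show that this agreement can be maintained at polynomial cost, and use it to solve the following problem. For $z\in\C^d$ let $|\hat z\>\in\C^{d+1}$ be the unit vector proportional to $(1,z)$, which encodes $z$ together with its norm and phase.

\noindent\textbf{Local Minimum Finding (LMF) problem:}
\textit{Let $F:\C^d\to\C^{d'}$ and $f$ be given by}
\begin{equation}\label{eq:F}
F(z)=\sum_{k=0}^pF_kz^{\otimes k},\qquad \|F_k\|\le1,\qquad f(z)=\tfrac12\|F(z)\|^2 .
\end{equation}
\textit{Given block-encodings of the $F_k$, numbers $\epsilon,\delta\in(0,1)$ and an integer $\ell\ge1$, prepare a state within trace distance $\delta$ of}
\begin{equation}\label{eq:out}
\int|\hat z\>\<\hat z|^{\otimes\ell}\,d\nu(z),
\end{equation}
\textit{where $\nu$ is some probability measure on the $\epsilon$-local minima of $f$ over $\C^d\cong\R^{2d}$.}

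All $\ell$ registers in \eqref{eq:out} hold the same point. One can therefore estimate $f(z)$, $\|z\|$ and other observables of a single local minimum. The randomness cannot be removed. For $F(z)=z^2-c$ with $|c|=1$, the output of a query algorithm is continuous in $c$, whereas $\sqrt c$ has no continuous branch on the circle.

After rescaling, \eqref{eq:F} covers polynomial systems, and low-rank matrix and tensor recovery, for example $F=A(\sum_jx_j\otimes y_j\otimes w_j)-b$. The case $F(z)=Az-b$ is already BQP-hard \cite{HHL}: if $\|A^{-1}\|\le\varkappa$, then every $\epsilon$-local minimum is within $\varkappa^2\epsilon$ of $A^{-1}b$. So, unlike low-rank linear algebra in the data structure model \cite{Chia}, the problem cannot be dequantized unless BPP${}={}$BQP.

\subsection{Related work}

\textbf{Iterative quantum optimization}: Gradient descent in amplitude encoding has polynomial cost when the gradient is affine \cite{KP}. For polynomial objectives, the algorithm of Rebentrost \textit{et al.} \cite{Reb} and its successors, such as \cite{Ngh}, are exponential in the number of steps. Solvers for nonlinear equations either accept this growth because very few iterations are needed \cite{DP}, or treat the nonlinearity as a perturbation \cite{Xue}.

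\textbf{Nonlinear dynamics}: The method of Leyton and Osborne \cite{LO} is exponential in the evolution time. Carleman linearization is efficient under smallness conditions on the nonlinearity relative to dissipation or non-resonance \cite{Liu,Jen}; see \cite{Wang} for a recent extension. Bravyi \textit{et al.} \cite{Bra} treat stochastic equations, where noise is part of the problem. Lloyd \textit{et al.} \cite{Llo} proposed simulating nonlinear Schr\"odinger equations with polynomially many interacting copies. Br\"ustle and Wiebe \cite{BW} showed that this is impossible when the exact solution is required. Theorem~\ref{thm:flow} below shows that a weakly damped version of that proposal works when backward error is the criterion.

\textbf{Monitored quantum systems}: Our analysis borrows from this literature. Continuous measurement is known to keep a wave packet localized near a classical path \cite{SBP,BHJ}. Hern\'andez, Ranard and Riedel \cite{HRR} proved a classical limit for open systems with error linear in time, and theirs is the closest earlier result. Their bounds grow with the number of modes, which for us is exponentially large. We measure the distance from a condensate with a weighted count of excitations, following Pickl \cite{Pic}. Polynomial jump operators are used to stabilize cat states \cite{Mir}, and symmetry breaking in parametric oscillators is the heuristic behind coherent Ising machines \cite{CIM}.

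\subsection{Our contribution}

Our results fall into two parts. Throughout, the degree $p\ge1$ is a constant, and exponents and hidden constants may depend on it.

\textbf{Local Minimum Finding}: The main result solves the LMF problem with no further assumption.

\begin{theorem}\label{thm:main}
There is a quantum algorithm for the LMF problem that uses $\poly(\ell,1/\epsilon,1/\delta)$ queries and $\poly(\ell,1/\epsilon,1/\delta,\log d)$ other gates.
\end{theorem}

To our knowledge, this is the first algorithm for general polynomial least squares that is polylogarithmic in $d$ and polynomial in $1/\epsilon$, even if one asks only for a small gradient.

\textbf{Unstable Dynamics}: A \emph{$\zeta$-pseudo-orbit} of a vector field $v$ is a Lipschitz curve $y$ with $\|\dot y-v(y)\|\le\zeta$ almost everywhere. Consider a real polynomial
\begin{equation}\label{eq:h}
h(z)=\sum_{j,k\le p}\<z^{\otimes j},H_{jk}z^{\otimes k}\>,\qquad H_{jk}^\dagger=H_{kj},\quad\|H_{jk}\|\le1 .
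\end{equation}

\begin{theorem}\label{thm:flow}
Let $f$ and $h$ be as in \eqref{eq:F} and \eqref{eq:h}, with block-encoded coefficients that may change at integer times. Suppose that every $\zeta$-pseudo-orbit of
\[
\dot z=-i\,\partial_{\bar z}h(z)-\nabla f(z),\qquad z(0)=0,
\]
has norm at most $R-1$ up to time $T$. Then a state within trace distance $\delta$ of \eqref{eq:out}, with $\nu$ supported on the time-$T$ values of such pseudo-orbits, can be prepared with $\poly(T,R,\ell,1/\zeta,1/\delta)$ queries. The gate count is polynomial in the same parameters and $\log d$.
\end{theorem}

No stability is assumed, so the dynamics may be chaotic. A nonzero initial vector can be loaded by a first stage with linear $h$. The theorem also yields gradient descent over the reals.

\begin{corollary}\label{cor:real}
Let $\psi:\R^d\to\R$ have gradient $\sum_{k=0}^pG_kx^{\otimes k}$ with block-encoded $G_k$, $\|G_k\|\le1$ and $G_1\succeq0$, and let $0<\eta\le1$. Call a real sequence with $x_0=0$ and $\|x_{t+1}-x_t+\eta\nabla\psi(x_t)\|\le\zeta$ a $\zeta$-run. Suppose all $\zeta$-runs have norm at most $R$ up to step $T$. Then the conclusion of Theorem~\ref{thm:flow} holds with $\nu$ supported on the endpoints $x_T$ of $\zeta$-runs.
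\end{corollary}

The terms of $\psi$ of degree three and higher are arbitrary, so $\psi$ need not be convex. Finally, backward error alone does not make nonlinear dynamics easy. Theorem~\ref{thm:flow} fails if $h$ drives a gradient flow.

\begin{theorem}\label{thm:lower}
For $\dot z=-\nabla h(z)$, with $h$ as in Theorem~\ref{thm:flow} and $p=2$, the task of that theorem requires $2^{\Omega(T)}$ queries. This holds with $\log d$, $R^2$, $\ell$ and $1/\zeta$ all $\O(T)$, and $\delta=1/3$.
\end{theorem}

Section~\ref{sec:pre} collects notation and known tools. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:dyn} proves the other results, and Section~\ref{sec:con} concludes. Two lemmas are proved in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

We write $\<u,w\>=u^\dagger w$, and $\|\cdot\|$ for the Euclidean or operator norm. Gradients and Hessians refer to the real inner product $\re\<\cdot,\cdot\>$, so $\nabla=2\partial_{\bar z}$. A standard complex Gaussian vector $g$ has $\E gg^\dagger=I$ and $\E gg^T=0$.

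Let $J=DF(z)$, and regard $D^2F(z)$ as a linear map on $\C^d\otimes\C^d$. Expanding $f$ to second order gives
\begin{equation}\label{eq:hess}
\nabla f=J^\dagger F,\qquad\nabla^2f[u,u]=\|Ju\|^2+\re u^\dagger K\bar u,\qquad K=K(z)=(D^2F)^\dagger F .
\end{equation}
We view the vector $K\in\C^d\otimes\C^d$ also as a symmetric matrix. All negative curvature comes from $K$, and $\|K\|_F\le\|D^2F\|\,\|F\|$ does not depend on $d$. This automatic bound replaces the low-rank assumption of \cite{ZHLT}.

For $0<\lambda\le1$ put
\[
f_\lambda=f+\tfrac\lambda2\|z\|^2,\qquad v=-i\,\partial_{\bar z}h-\nabla f_\lambda .
\]
Expanding about $z$ gives operators $\Phi_{jk}(z)$ and $\Gamma_{jk}(z)$ with
\[
2f_\lambda(z+u)=\sum_{j,k\le p}\<u^{\otimes j},\Phi_{jk}u^{\otimes k}\>,\qquad
h(z+u)=\sum_{j,k\le p}\<u^{\otimes j},\Gamma_{jk}u^{\otimes k}\>.
\]
In particular, $v=-\Phi_{10}-i\Gamma_{10}$ and $\Phi_{11}=J^\dagger J+\lambda I\succeq0$. Each of these operators is a sum of $\O(1)$ products of input coefficients with at most $2p$ factors $z$ or $z^\dagger$. Given $R\ge1$, we may therefore fix
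\[
\Lambda=c_pR^{2p},\qquad c_p\ge2,
\]
so that on the ball $\|z\|\le2R$ it bounds all $\|\Phi_{jk}\|$ and $\|\Gamma_{jk}\|$, the norm $\|K\|_F$, and $v$ with its first two derivatives.

\subsection{Techniques}

\subsubsection{Quantum oracle model and known subroutines}

A block-encoding of an operator is a unitary that contains it as a designated block. A query applies such a unitary or its inverse, possibly controlled. The oracles act on $\polylog(d)$ qubits. We use the following facts. Errors of channels are in diamond norm.
\begin{itemize}
\item[(F1)] Block-encodings are closed under sums, products, tensor products and adjoints, with the corresponding normalizations. For Hermitian $A$, one can encode $e^{-itA}$ to error $\eta$ with $\poly(t,1/\eta)$ calls. One can encode a real degree-$n$ polynomial of $A$, bounded by $1/2$ on $[-1,1]$, with $\O(n)$ calls. If $\|A\|\le1/2$, one can encode $2(1-\eta')A$ to error $\eta$ with $\poly(1/\eta',1/\eta)$ calls \cite{GSLW}.
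\item[(F2)] Given block-encodings of a Hamiltonian and of the column $\sum_l|l\>\otimes L_l$ of jump operators, Lindblad evolution for time $t$ can be simulated to error $\eta$ with $\poly(t,1/\eta)$ calls \cite{CW,CKBG}.
\item[(F3)] A controlled reflection about a pure state can be implemented to error $\eta$ from $\O(1/\eta)$ copies of that state \cite{LMR,Kim}.
\end{itemize}

\subsubsection{Fock registers}\label{sec:fock}

Let $a_1,\dots,a_d$ be the annihilation operators on the Fock space $\bigoplus_n{\rm Sym}^n(\C^d)$. The coherent state with amplitude $\alpha\in\C^d$ is
\[
|{\rm coh}(\alpha)\>=e^{-\|\alpha\|^2/2}\bigoplus_n\alpha^{\otimes n}/\sqrt{n!}\,.
\]
A state with at most $\bar n$ particles is stored as a counter and $\bar n$ registers of $\O(\log d)$ qubits. The column $\sum_j|j\>\otimes a_j$ acts on the $n$-particle sector by detaching the last occupied register and multiplying by $\sqrt n$. The projector onto ${\rm Sym}^n$ is the product over $j\le n$ of the averages of transpositions $\frac1j\sum_{i\le j}(i\;j)$. So the column has a block-encoding with normalization $\sqrt{\bar n}$ and $\poly(\bar n,\log d)$ gates. By (F1), truncations of normal-ordered polynomials in $a,a^\dagger$ with block-encoded coefficients are then block-encoded with polynomial normalization.

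The state $|{\rm coh}(\sqrt n\,z)\>$ can be \emph{converted into copies}. Adjoin one mode with coherent amplitude $\sqrt n$ and measure the total particle number. This leaves copies of $|\hat z\>$, and their number is Poisson with mean at least $n$. There are at least $n/2$ of them except with probability $4/n$.

\subsubsection{Continuous measurement}

Let $\L$ be a finite-dimensional Lindbladian whose dissipative part includes the terms $c_j\rho c_j^\dagger-\frac12\{c_j^\dagger c_j,\rho\}$. Let $w_j$ be independent complex Brownian motions, with $dw_j\,d\bar w_j=dt$ and $(dw_j)^2=0$. Write $\<X\>=\tr(\rho X)$. The heterodyne equation
\begin{equation}\label{eq:sme}
d\rho=\L\rho\,dt+\sum_j\big[(c_j-\<c_j\>)\rho\,d\bar w_j+{\rm h.c.}\big]
\end{equation}
has a continuous solution taking values in the density matrices, and $\E\rho_t=e^{t\L}\rho_0$ \cite{BG}. We use this only to decompose a state in the analysis. The algorithm never performs the measurement.

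\section{Quantum Local Minimum Finding algorithm}\label{sec:alg}

The algorithm keeps one Fock register, in which a point $z$ is represented by a state near $|{\rm coh}(\sqrt Nz)\>$. Here $N$ is a large integer. Let $H$ be the normal-ordered operator $Nh(a/\sqrt N)$, and define
\begin{equation}\label{eq:lind}
\L\rho=-i[H,\rho]+\sum_L\big(2L\rho L^\dagger-\{L^\dagger L,\rho\}\big),
\end{equation}
where $L$ runs over the components of $\sqrt NF(a/\sqrt N)$ and of $\sqrt\lambda\,a$. Let $P$ project onto at most $\bar N=\lceil12R^2N\rceil$ particles. Let $\L_P$ be \eqref{eq:lind} with $PHP$ and $LP$ in place of $H$ and $L$. Since $L$ creates no particles, $LP=PLP$. By (F2) and Section~\ref{sec:fock}, $e^{t\L_P}$ can be simulated to error $\eta$ with $\poly(t,N,R,1/\eta)$ queries.

Fix $\beta$ with $N^{-1/2}\le\beta\le1/2$ and put $q=1-\beta$. We use three more operations.
\begin{itemize}
\item \emph{Tap}: mix the register with the vacuum on a beam splitter of transmissivity $q$, and keep the reflected part as a separate register.
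\item \emph{Inject}: mix the register with a given state on the same beam splitter, and discard the other output.
\item \emph{Truncate}: measure $P$, and reset to the vacuum if the test fails.
\end{itemize}
A beam splitter is generated by a quadratic Hamiltonian that conserves the particle number, so all three are efficient. Algorithm~\ref{alg} combines them. Its parameters are fixed in Section~\ref{sec:err}.

\begin{algorithm}[t]
\caption{Quantum Local Minimum Finding}\label{alg}
\begin{algorithmic}[1]
\Require Block-encodings of $F_0,\dots,F_p$, and the parameters $\epsilon,\delta,\ell$.
\Ensure A state within trace distance $\delta$ of \eqref{eq:out}.
\State Start in the vacuum. Draw $j$ uniformly from $\{0,\dots,E-1\}$.
\For{each of $j$ epochs}
\State Tap, and convert the reflected part into copies.
\State Use the copies to prepare the perturbation state of Lemma~\ref{lem:seed}.
\State Inject this state and truncate.
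\State Apply $e^{\tau\L_P}$ with $h=0$.
\EndFor
\State Tap, convert the reflected part into copies, and output $\ell$ of them.
\end{algorithmic}
\end{algorithm}

\subsection{Challenges to Develop the Quantum LMF algorithm}

Three difficulties have to be addressed. First, at a saddle the state spreads exponentially fast, so it does not stay near any one coherent state. We follow it instead with a random \emph{label} $z_t$, computed from a hypothetical measurement of the lost particles. Second, this measurement has noise in all $d$ modes, while there are far fewer than $d$ particles. The label will see the noise only through a matrix of bounded Frobenius norm. Third, an isotropic perturbation has overlap about $d^{-1/2}$ with a negative curvature direction. We need a perturbation with large overlap, and all copies must receive the same one.

The agreement between a state and its label is measured as follows. For $z\in\C^d$ set
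\[
b=a-\sqrt Nz,\qquad n=\sum_jb_j^\dagger b_j,\qquad W_z=q^{\,n},\qquad\Delta(\rho,z)=1-\tr(\rho W_z).
\]
The operator $n$ counts excitations above $|{\rm coh}(\sqrt Nz)\>$. We call $\Delta$ the \emph{defect}. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:test}
Let $\rho$ be a state and $\Delta=\Delta(\rho,z)$.
\begin{itemize}
\item[(a)] After a tap, the joint state is within trace distance $2\sqrt\Delta$ of the product of its main marginal and $|{\rm coh}(\sqrt{\beta N}z)\>$.
\item[(b)] After injecting $|{\rm coh}(\alpha)\>$, the defect with respect to $\sqrt q\,z+\sqrt{\beta/N}\,\alpha$ is at most $\Delta$. The case $\alpha=0$ describes the main register after a tap.
\item[(c)] If $\|z\|\le R$, then $\|(I-P)W_z\|\le2e^{-\beta N}$. Truncation increases the defect by at most $4e^{-\beta N}$.
\end{itemize}
\end{lemma}

\subsection{Trajectory Tracking}

The following lemma is the core of the paper. Its bounds contain neither $d$ nor an exponential in $T$. For a sufficiently large constant $c_p'\ge1$, put
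\[
\kappa=c_p'\Big(\frac{\Lambda^2\beta}{\lambda}+\frac{\Lambda}{\sqrt{\beta N}}\Big).
\]

\begin{lemma}\label{lem:track}
Let $\rho_0$ be supported on $P$, let $\|z_0\|<R$, and put $\Delta_0=\Delta(\rho_0,z_0)$. Let $T\ge1$, $\kappa T\le1$ and $0<\zeta\le1$. There are a random process of states $\rho_t$ with $\E\rho_t=e^{t\L_P}\rho_0$ and a continuous random label $z_t$, defined up to $t_*=\min(T,\inf\{t:\|z_t\|=R\})$, such that:
\begin{itemize}
\item[(a)] $\E\Delta(\rho_{t_*},z_{t_*})\le\Delta_0+\kappa T$.
\item[(b)] Except with probability $2(\Delta_0+\kappa T)+\O\big(\Lambda^4T^2/(\beta N\zeta^2)\big)$, there is a $\zeta$-pseudo-orbit $y$ of $v$ on $[0,t_*]$ with $y_0=z_0$ and $\|y_t-z_t\|\le\zeta$.
\end{itemize}
The same holds for coefficients that are piecewise constant in time.
\end{lemma}

\begin{proof}
\emph{Step 1: operator identities.} Write $W=W_z$ and $\alpha=\sqrt Nz$. We have $b_jW=qWb_j$ and $Wb_j^\dagger=qb_j^\dagger W$. Since $W$ is a displaced copy of $W_0$,
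\begin{equation}\label{eq:dW}
\partial_{\alpha_i}W=[b_i^\dagger,W]=\beta b_i^\dagger W,\qquad
\partial_{\bar\alpha_j}W=\beta Wb_j,\qquad
\partial_{\alpha_i}\partial_{\bar\alpha_j}W=\beta^2b_i^\dagger Wb_j-\beta\delta_{ij}W .
\end{equation}
For $X:(\C^d)^{\otimes k}\to(\C^d)^{\otimes j}$ define $[X]=\sum_{I,I'}X_{II'}\,b_I^\dagger Wb_{I'}$, where $b_I=b_{i_1}\cdots b_{i_j}$. Binomial probabilities are at most one, so
\[
\sum_{|I|=k}b_I^\dagger Wb_I=k!\binom nkq^{\,n-k}\preceq k!\,\beta^{-k}.
\]
The Cauchy--Schwarz inequality then gives the dimension-free bound
\begin{equation}\label{eq:norm}
\|[X]\|\le\sqrt{j!\,k!}\;\beta^{-(j+k)/2}\|X\| .
\end{equation}
Also, $[X]\succeq0$ whenever $X\succeq0$.

\emph{Step 2: the generator.} Substitute $a=b+\sqrt Nz$ in \eqref{eq:lind}, and move $W$ between the creation and annihilation operators. This gives
\[
\L^*W=\sum_{j,k\le p}N^{1-(j+k)/2}\big[(2-q^j-q^k)\Phi_{jk}+i(q^k-q^j)\Gamma_{jk}\big].
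\]
The scalar factors inside the bracket are $\O(\beta)$. By \eqref{eq:norm}, each term with $j+k\ge3$ has norm $\O(\Lambda(\beta N)^{1-(j+k)/2})=\O(\Lambda/\sqrt{\beta N})$. Put
\[
B=B(z)=(1+q)(\Phi_{20}+i\Gamma_{20})\in\C^d\otimes\C^d .
\]
As a matrix it satisfies $\|B\|_F\le4\Lambda$. The terms with $j+k\le2$ then give
\begin{equation}\label{eq:gen}
\L^*W=\beta\Big(-\sqrt N\sum_iv_ib_i^\dagger W+\sum_{i,j}B_{ij}b_i^\dagger b_j^\dagger W+{\rm h.c.}\Big)+2\beta[\Phi_{11}]+\O\Big(\frac{\Lambda}{\sqrt{\beta N}}\Big).
\end{equation}

Since $LP=PLP$, the difference $\L_P^*(PWP)-P(\L^*W)P$ equals
\[
P\Big(-iH+\sum_LL^\dagger L\Big)(I-P)WP+{\rm h.c.}
\]
Both $\|PH\|$ and $\|P\sum_LL^\dagger L\|$ are $\O(N(\bar N/N)^p)=\O(\Lambda N)$. By Lemma~\ref{lem:test}(c), the difference has norm $\O(\Lambda Ne^{-\beta N})$. As $N\le(\beta N)^2$, it is absorbed by the error term in \eqref{eq:gen}.

\emph{Step 3: the label.} Let $\rho_t$ solve \eqref{eq:sme} for $\L_P$, with $c_j=\sqrt{2\lambda}\,a_jP$. Up to time $t_*$, define $\alpha_t=\sqrt Nz_t$ by
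\begin{equation}\label{eq:label}
d\alpha=\sqrt N\,v\,dt-B\Big(\overline{\<b\>}\,dt+\frac{d\bar w}{\sqrt{2\lambda}}\Big).
\end{equation}
The coefficients are locally Lipschitz in $\alpha$, so this has a solution.

Apply It\^o's formula to $M_t=\tr(\rho_tW_{z_t})$, using \eqref{eq:dW}. The drift is the sum of $\<\L_P^*(PWP)\>$ and the following three terms:
\begin{align*}
&2\beta\,\re\sum_i\big(\sqrt Nv-B\overline{\<b\>}\big)_i\<b_i^\dagger W\>&&\text{(drift of $\alpha$)},\\
&-2\beta\,\re\sum_{i,j}B_{ij}\big\<(b_j^\dagger-\overline{\<b_j\>})\,b_i^\dagger W\big\>&&\text{(covariation of $\alpha$ and $\rho$)},\\
&\tfrac1{2\lambda}\big(\beta^2\<[BB^\dagger]\>-\beta\|B\|_F^2M\big)&&\text{(quadratic variation of $\alpha$)}.
\end{align*}
The terms containing $\overline{\<b\>}$ cancel each other. What remains of the first two lines cancels the first group of terms in \eqref{eq:gen} exactly. This includes the pair creation term, which is the source of exponential growth. Since $[\Phi_{11}]$ and $[BB^\dagger]$ are positive, the drift of $M$ is at least
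\[
-8\Lambda^2\beta/\lambda-\O(\Lambda/\sqrt{\beta N})\ge-\kappa .
\]
Hence $1-M_t+\kappa(T-t)$, stopped at $t_*$, is a nonnegative supermartingale. This proves (a). By the maximal inequality, $M_t>1/2$ for all $t\le t_*$ except with probability $2(\Delta_0+\kappa T)$.

\emph{Step 4: the correction is small.} The martingale part of $dM$ is $2\re\sum_jm_j\,d\bar w_j$, where
\[
m_j=\sqrt{2\lambda}\,\big(\<Wb_j\>-\<b_j\>M\big)-\frac{\beta}{\sqrt{2\lambda}}\sum_iB_{ij}\<b_i^\dagger W\>.
\]
Since $0\le M\le1$, It\^o's formula for $M^2$ gives $2\,\E\int_0^{t_*}\|m\|^2dt\le1+2\kappa T\le3$. By \eqref{eq:norm}, the vector $\<Wb\>$ has norm at most $\beta^{-1/2}$. Also $\Lambda\beta/\lambda\le\kappa\le1$. Therefore $M\|\<b\>\|\le\|m\|/\sqrt{2\lambda}+\O(\beta^{-1/2})$, and
\[
\E\int_0^{t_*}M^2\|\<b\>\|^2dt=\O(T/\beta).
\]

Put $y_t=z_0+\int_0^tv(z_s)\,ds$. Let $t'$ be the first time at which $M\le1/2$, or $t_*$ if there is none. Apply Cauchy--Schwarz to the drift correction in \eqref{eq:label}, and Doob's inequality to the noise. This gives
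\[
N\,\E\sup_{t\le t'}\|z_t-y_t\|^2=\O(\Lambda^2T^2/\beta+\Lambda^2T/\lambda)=\O(\Lambda^2T^2/\beta).
\]
By Markov's inequality, $\sup_{t\le t_*}\|z_t-y_t\|\le\zeta/\Lambda$ except with the probability stated in (b). In that case $\|\dot y-v(y)\|=\|v(z)-v(y)\|\le\zeta$.
\end{proof}

\subsection{Negative Curvature Perturbation}

By \eqref{eq:hess}, the random vector $Kg$ has large overlap with every direction of significant negative curvature. Takagi's factorization writes $K=\sum_j\sigma_j\,u_j\otimes u_j$, with orthonormal $u_j$ and $\sigma_j\ge0$. This is the analogue of the input state $\sum_j\lambda_j|u_j\>|u_j\>$ of \cite{ZHLT}. Measuring separate copies of it would give different copies of the iterate different perturbations. We amplify it instead, which also removes any need for eigenvalue gaps.

\begin{lemma}\label{lem:seed}
Let $\|z\|\le R$, $\theta\ge1$ and $0<\eta<1$. From $\poly(\theta,R,1/\eta)$ copies of $|\hat z\>$ and as many queries, one can prepare a state within trace distance $\eta$ of
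\[
\E_g\,|{\rm coh}(\theta K(z)g)\>\<{\rm coh}(\theta K(z)g)|,
\]
where $g$ is a standard complex Gaussian vector. The gate count is $\poly(\theta,R,1/\eta,\log d)$.
\end{lemma}

\begin{proof}
Take two fresh Fock registers with annihilation operators $c$ and $e$. Put $S=(KK^\dagger)^{1/2}$ and
\[
G=\sum_{i,j}\Big(S_{ij}(c_i^\dagger c_j+e_i^\dagger e_j)+K_{ij}c_i^\dagger e_j^\dagger+\overline{K_{ij}}\,c_ie_j\Big).
\]
In the Takagi basis, $G=\sum_j\sigma_j(c_j^\dagger c_j+e_j^\dagger e_j+c_j^\dagger e_j^\dagger+c_je_j)$. Each $c_j+e_j^\dagger$ commutes with $G$, so in the Heisenberg picture
\[
c_j(t)=(1-it\sigma_j)c_j-it\sigma_je_j^\dagger .
\]
Starting from the vacuum, the modes $c_j$ are therefore independent and thermal at time $t$, with mean occupation $t^2\sigma_j^2$. Such a mode is a mixture of coherent states with amplitude $t\sigma_jg_j$. So evolving for time $\theta$ and discarding the second register gives exactly the required state.

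Next we truncate to $\bar n$ particles. The total particle number at time $t\le\theta$ is twice a sum of independent geometric variables with total mean at most $\theta^2\Lambda^2$. Its fourth moment is thus $\O((\theta\Lambda)^8)$, and the part of the state above $\bar n$ has norm $\O((\theta\Lambda)^4/\bar n^2)$. The block of $G$ that connects this part to the retained part has norm $\O(\Lambda\bar n)$. By Duhamel's formula, truncation causes error $\O((\theta\Lambda)^5/\bar n)$, so a polynomial $\bar n$ suffices.

It remains to block-encode the coefficients of $G$. Suppose first that the reflection about $|\hat z\>$ is available. It encodes $|\hat z\>\<\hat z|$, whose lower left block is the vector $z/(1+\|z\|^2)$. Measuring some copies estimates the scalar $1+\|z\|^2$. By (F1) we obtain block-encodings of $z$ and then of the vector $K$. From $K$ we obtain
\[
KK^\dagger=(\<K|_{12}\otimes I_3)\,{\rm SWAP}_{13}\,(|K\>_{12}\otimes I_3).
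\]
Finally, $\sqrt{|x|}$ has uniform $\eta'$-approximations on $[-1,1]$ of degree $\O(\eta'^{-2})$, which gives $S$. All of these have polynomial normalization, and reach any inverse-polynomial accuracy at polynomial cost.

Simulating the truncated $G$ thus takes some polynomial number $n_1$ of reflections. By (F3), $\O(n_1^2/\eta)$ copies implement all of them with total error $\O(\eta)$. Rescaling $\eta$ finishes the proof.
\end{proof}

The next lemma is classical. It adapts the coupling argument of Jin \textit{et al.} \cite{Jin} to a degenerate perturbation and to errors that may depend on the perturbation. Its proof is in the Appendix.

\begin{lemma}\label{lem:escape}
Let $h=0$, $\|z\|\le R$, $0<\gamma\le1/2$ and $0<\zeta\le\gamma/4$. Put
\[
\tau=\gamma^{-1}\ln(1/\zeta),\qquad s=\frac{\gamma}{16\Lambda^2\tau}.
\]
Call a point \emph{trapped} if some $\zeta$-pseudo-orbit of $-\nabla f_\lambda$ starting there stays within distance $2s$ of $z$ during $[0,\tau]$. If $z$ is not a $\gamma$-local minimum of $f_\lambda$, then for every $r>0$,
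\[
\Pr_g\big[\,qz+rK(z)g\text{ is trapped}\,\big]\le\frac{8\zeta\tau}{r\gamma}.
\]
\end{lemma}

\subsection{Error analysis and time complexity}\label{sec:err}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} Let $Q=2\ell/(\epsilon\delta)$ and set
\begin{gather*}
\lambda=\epsilon^2/8,\qquad\gamma=\epsilon/2,\qquad R=6/\epsilon,\qquad\beta=Q^{-c_1},\qquad N=\lceil\beta^{-c_2}\rceil,\\
\theta=\beta^{-2},\qquad r=\theta\sqrt{\beta/N},\qquad\zeta=\frac1{\beta\sqrt N},\qquad E=\Big\lceil\frac{8\tau}{\delta s^2}\Big\rceil,
\end{gather*}
with $\tau$ and $s$ as in Lemma~\ref{lem:escape}. First fix $c_2\ge6$ so large that, for all sufficiently small $\beta\le1/R$, $\beta N/2$ copies suffice for Lemma~\ref{lem:seed} with $\eta=\beta$. Note that
\[
r\le\beta^{3/2},\qquad\zeta/r=\sqrt\beta,\qquad\beta N\zeta^2=1/\beta,\qquad\kappa=\O(\Lambda^2\beta/\lambda).
\]
The quantities $\Lambda$, $1/\lambda$, $\tau$, $1/s$ and $E$ are bounded by fixed polynomials in $Q$ and $\log(1/\beta)$. Call a quantity \emph{negligible} if it is at most such a polynomial times a fixed positive power of $\beta$. Finitely many negligible quantities occur below, and a large constant $c_1$ makes each of them smaller than $\delta/100$.

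Implement every operation of Algorithm~\ref{alg} to error $\beta$. All parameters are $\poly(Q)$, so the cost is as claimed.

\emph{An ideal process.} We define a random state and label for $E$ epochs, starting from the vacuum and $z=0$. In an epoch with initial label $z$, tap and discard the reflected part. Then draw $g$, inject $|{\rm coh}(\theta K(z)g)\>$, truncate, and change the label to
\[
z'=qz+rK(z)g .
\]
Finally run the process of Lemma~\ref{lem:track} for time $\tau$. Declare \emph{failure} in any of the following cases:
\begin{itemize}
\item[(i)] $\|K(z)g\|>\Lambda/\sqrt\beta$;
\item[(ii)] $z$ is not a $\gamma$-local minimum of $f_\lambda$, and $z'$ is trapped;
\item[(iii)] the exceptional event of Lemma~\ref{lem:track}(b) occurs.
\end{itemize}
After a failure we drop the label, complete the evolution of the state in the current epoch, and follow the real algorithm from then on.

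\emph{Progress of the label.} Consider an epoch without failure. Then $\|z'-z\|\le2\Lambda\beta\le s$. Along the pseudo-orbit $y$ from Lemma~\ref{lem:track}(b),
\begin{equation}\label{eq:descent}
\frac{d}{dt}f_\lambda(y)=\tfrac12\big(\|\dot y+\nabla f_\lambda\|^2-\|\dot y\|^2-\|\nabla f_\lambda\|^2\big)\le\tfrac12\zeta^2-\tfrac12\|\dot y\|^2 .
\end{equation}
So during the epoch, the value of $f_\lambda$ at the label rises by at most $\omega=2\Lambda^2\beta+\tau\zeta^2/2+\Lambda\zeta$. Now $f_\lambda(0)\le1/2$, and $E\omega$ is negligible. By induction, $f_\lambda\le1$ at the label until the first failure. The label therefore has norm at most $\sqrt{2/\lambda}=4/\epsilon<R$, and $t_*=\tau$ in each such epoch.

Suppose that the epoch starts at a point that is not a $\gamma$-local minimum of $f_\lambda$. Then $z'$ is not trapped, so $y$ travels a distance at least $s$. By \eqref{eq:descent} and Cauchy--Schwarz, $f_\lambda$ falls by at least $s^2/(2\tau)-\omega$. Since $f_\lambda\ge0$, a run without failure has at most $2\tau/s^2\le\delta E/4$ epochs of this kind. Every other epoch starts at an $\epsilon$-local minimum of $f$, because $\lambda\|z\|\le\epsilon/2$ and $\lambda\le\epsilon/2$.

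\emph{Probability of failure.} Let $\Delta_j$ be the expected defect after $j$ epochs, counted as zero after a failure. Lemmas~\ref{lem:test}(b,c) and \ref{lem:track}(a) give
\[
\Delta_j\le j\,(\kappa\tau+4e^{-\beta N}),
\]
which is negligible. In each epoch, (i) has probability at most $\beta$, since $\E\|Kg\|^2\le\Lambda^2$. Case (ii) has probability at most $8\tau\sqrt\beta/\gamma$ by Lemma~\ref{lem:escape}. Case (iii) has probability $\O(\Delta_j+e^{-\beta N}+\kappa\tau+\Lambda^4\tau^2\beta)$. The total probability of failure is therefore negligible.

\emph{Comparison with the algorithm.} Let $\bar\rho_j$ be the average state of the ideal process after $j$ epochs, and apply one real epoch to it. Condition on the history of the ideal process, and assume that it has not failed. By Lemma~\ref{lem:test}(a), the reflected part may be replaced by an independent $|{\rm coh}(\sqrt{\beta N}z)\>$ at cost $2\sqrt{\Delta(\rho,z)}$. By Lemma~\ref{lem:seed}, the injected state is then within $\O(\beta)$ of the average over $g$ of the ideal one. The process of Lemma~\ref{lem:track} averages to $e^{\tau\L_P}$. After a failure the two evolutions coincide.

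By Jensen's inequality, the result is within $2\sqrt{\Delta_j}+\O(\beta)$ of $\bar\rho_{j+1}$. Channels do not increase trace distance, so these errors add. The real state after $j$ epochs is thus at negligible distance from $\bar\rho_j$.

The same argument applies to the final tap. Up to negligible error, the output is the average of $|\hat z\>\<\hat z|^{\otimes\ell}$ over the label $z$ after a uniformly random number $j<E$ of epochs. This label is an $\epsilon$-local minimum except with probability $\delta/4$ plus a negligible amount. Take $\nu$ to be its law conditioned on being one.
\end{proof}

\section{Unstable Dynamics}\label{sec:dyn}

\subsection{Simulation with Backward Error}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We may assume $\zeta\le1\le T$. Take $\lambda=\zeta/(4R)$, $\beta=N^{-1/3}$ and $\zeta'=\min(\zeta/2,\delta/(4\sqrt\ell))$. Evolve the vacuum under $\L_P$ for time $T$, tap, and convert the reflected part into copies.

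Apply Lemma~\ref{lem:track} with $\Delta_0=0$ and tolerance $\zeta'$. Since $\kappa=\O(\Lambda^2/\lambda)N^{-1/3}$, a polynomial $N$ makes both bounds in that lemma smaller than $\delta^2/100$, and makes $\beta N\ge100\ell/\delta$.

Outside the exceptional event, $\|y_t\|\le2R$. Thus $y$ is a $\zeta$-pseudo-orbit of the equation without the term $-\lambda z$. By hypothesis $\|y_t\|\le R-1$, so the label never reaches radius $R$, and $t_*=T$. By Lemma~\ref{lem:test}(a), the output is close on average to $\ell$ copies of $|\hat z_T\>$. These are within $\sqrt\ell\,\zeta'\le\delta/4$ of $\ell$ copies of $|\hat y_T\>$. The errors sum to less than $\delta$.
\end{proof}

\subsection{Real Gradient Descent}

We write each gradient into a fresh block of coordinates by a Hamiltonian flow. Such a flow normally acts back on its input. The symmetry of the derivatives of $\psi$ lets us cancel this back-action on real vectors.

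\begin{proof}[Proof of Corollary~\ref{cor:real}]
Average each $G_k$ over permutations of its inputs. Since the $G_k$ form a gradient, $S_k(w,x_1,\dots,x_k)=w^TG_k(x_1\otimes\dots\otimes x_k)$ is then real and symmetric in all its arguments. Put $Y(x)=\nabla\psi(x)-G_1x$. For $z=(w_1,\dots,w_T)\in\C^{dT}$ define
\[
X_t=-\eta\sum_{s\le t}(I-\eta G_1)^{t-s}w_s,\qquad\text{so that}\qquad X_{t+1}=(I-\eta G_1)X_t-\eta w_{t+1}.
\]
We have $\|I-\eta G_1\|\le1$. By (F1) we can encode $(1-\frac1{2T})(I-\eta G_1)$, and hence each power up to $T$ with normalization at most $2$.

During the time interval $[t,t+1]$ use $f=0$ and, with $w=w_{t+1}$ and $x=X_t$,
\[
h=2\,\im S_0(w)+\sum_{k=2}^p\frac{\im\big[\,k\,S_k(\bar x,w,x,\dots,x)-(k-2)\,S_k(\bar w,x,\dots,x)\big]}{k-1}.
\]
In the sum, only the output index of $G_k$ is conjugated. So $h$ has the form \eqref{eq:h}, with coefficients block-encoded at normalization $\poly(T)$. Rescaling time removes this factor. Errors in the block-encodings are absorbed into the pseudo-orbit tolerance.

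Expand to first order in $\im z$, and put
\[
A=S_k(\im w,\re x,\dots,\re x),\qquad A'=S_k(\re w,\im x,\re x,\dots,\re x).
\]
The two forms in the bracket have imaginary parts $A+(k-2)A'$ and $-A+kA'$. The $k$-th summand is therefore $2A$. Since $h$ is odd in $\im z$,
\[
h=2\<\im w_{t+1},Y(\re X_t)\>+(\text{terms of degree at least three in }\im z).
\]
The equations of motion are $\re\dot z=\frac12\partial h/\partial\,\im z$ and $\im\dot z=-\frac12\partial h/\partial\,\re z$.

Assume $R\ge1$ and let $R'=T((p+1)R^p+1)$. Let $C=\poly(T,R)$ bound the derivatives of $h$ and of its leading term on the ball of radius $R'$. Consider a $\zeta'$-pseudo-orbit for as long as $\|z\|\le R'$ and $C\|\im z\|^2\le\zeta'$. During $[t,t+1]$, up to errors $\O(\zeta')$:
\begin{itemize}
\item $\re\dot w_{t+1}=Y(\re X_t)$, and $\re\dot w_s=0$ for $s\ne t+1$;
\item $\im\dot w_s=0$ for $s>t$, and $\|\im\dot w_s\|\le C\|\im w_{t+1}\|$ for $s\le t$.
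\end{itemize}
Thus $\|\im w_{t+1}\|=\O(T\zeta')$ until time $t+1$, and consequently $\|\im z\|\le\poly(T,R)\zeta'$ at all times. Likewise, each completed block satisfies $\|\re w_{s+1}-Y(\re X_s)\|\le\poly(T,R)\zeta'$.

For a small enough inverse-polynomial $\zeta'$, the completed vectors $\re X_s$ form a $\zeta$-run. They therefore have norm at most $R$. Both working assumptions then hold strictly, so by continuity they hold on all of $[0,T]$.

Theorem~\ref{thm:flow} now supplies polynomially many copies of $|\hat z\>$. Apply the block-encoded map $(1,z)\mapsto(1,X_T)$ to each. For every $z$ in the mixture this succeeds with probability at least $1/\poly(T,R)$, so we get $\ell$ successes except with probability $\delta/4$. Finally, $X_T$ is within $\poly(T,R)\zeta'$ of the endpoint $\re X_T$ of a $\zeta$-run.
\end{proof}

\subsection{A Lower Bound for General Gradient Flows}

The hard instance has a chain of unknown states, in which one copy of each can be made only from two copies of its predecessor. The argument is in the spirit of the oracle no-cloning theorems of \cite{Aar,JLS}.

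\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $m$ be large, $D=8^m$, $d=(m+1)D$ and $T=5(m+1)$. Let $u_0,\dots,u_m$ be independent uniformly random unit vectors in $m+1$ orthogonal copies of $\C^D$. Put $y_i=\<u_i,z\>$ and $y_{-1}=1$. Stage $i$ uses the objective $-\frac1{10}\re(y_{i-1}^2\bar y_i)$ for one unit of time, and then $\frac14|y_i|^4-\frac12|y_i|^2$ for four units.

Suppose that stage $i\ge1$ starts with $y_i=0$ and $|y_{i-1}|\in[0.9,1.1]$. By phase symmetry take $y_{i-1}>0$. In the first part, the exact flow has $\dot y_i=y_{i-1}^2/10$ and conserves $y_{i-1}^2-2y_i^2$. It ends with $y_i\in[0.08,0.13]$ and $y_{i-1}<1.2$. For $i=0$ it ends with $y_0=0.1$. In the second part $\dot y_i=(1-|y_i|^2)y_i$, which brings $|y_i|$ into $[0.97,1]$.

Along a $\zeta$-pseudo-orbit, $|y_i|\le\zeta T$ at the start of stage $i$. Each stage has bounded duration and Lipschitz constant, so the errors change its outcome by $\O(\zeta T)$. Take $\zeta=c/T$ for a small constant $c$. By induction, $|y_i|\in[0.9,1.1]$ at the end of stage $i$. Every pseudo-orbit thus has norm $\O(\sqrt m)$ and ends with $|y_m|\ge0.9$.

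Let $\ell$ be a large multiple of $m$, and test each output register for $u_m$. For a correct algorithm, some test succeeds with probability at least $1/2$.

\emph{The oracles.} Let $|0\>$ be an extra basis vector. Provide the reflections about the $u_i$, and the unitaries that exchange
\[
|0\>\leftrightarrow|u_0\>,\qquad|u_{i-1}\>|u_{i-1}\>\leftrightarrow|u_i\>|0\>
\]
and fix the orthogonal complements. Each coefficient of $h$ is block-encoded by $\O(1)$ calls to these. It suffices to show that $2^m$ calls are necessary.

\emph{A filtration.} Defer all measurements, and regard the algorithm's state as a vector-valued function $\Psi(u_0,\dots,u_m)$ with the $L^2$ norm. Give the coordinates of $u_i$ weight $2^i$. Let $\mathcal H_s$ be the space of holomorphic polynomials of weighted degree at most $s$, with $\mathcal H_s=\{0\}$ for $s<0$.

Operators that do not depend on the input preserve $\mathcal H_s$. Tensoring with $|u_i\>$ maps $\mathcal H_s$ into $\mathcal H_{s+2^i}$. We claim that contracting a register with $\<u_i|$ satisfies
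\begin{equation}\label{eq:bra}
{\rm dist}\big(\<u_i|\Psi,\ \mathcal H_{s-2^i}\big)\le\|\Psi\|/\sqrt D\qquad\text{for }\Psi\in\mathcal H_s .
\end{equation}
Components of different degree in $u=u_i$ transform by different characters under $u\mapsto e^{i\phi}u$. So it suffices to treat $\Psi$ homogeneous of degree $k$ in $u$.

Let $\Psi_j$ be its components in the contracted register, and put $\chi=\sum_j\bar u_j\Psi_j$. Let $x=\varrho u$ be a standard complex Gaussian vector in $\C^D$, written in polar form. The operator $\bar x_j-\partial_{x_j}$ is the Gaussian adjoint of $\partial_{\bar x_j}$, and $\partial_{\bar x_j}$ annihilates holomorphic functions. Hence
\[
\E\Big\|\varrho^{k+1}\chi(u)-\varrho^{k-1}\sum_j\partial_j\Psi_j(u)\Big\|^2
=\E\Big\|\sum_j(\bar x_j-\partial_{x_j})\Psi_j(x)\Big\|^2
=\E\varrho^{2k}\sum_j\|\Psi_j\|^2 .
\]
Since $\sum_j\partial_j\Psi_j\in\mathcal H_{s-2^i}$, the left side is at least $\E\varrho^{2k+2}\,{\rm dist}(\chi,\mathcal H_{s-2^i})^2$. Also $\E\varrho^{2k+2}=(D+k)\,\E\varrho^{2k}$. This proves \eqref{eq:bra}.

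\emph{Conclusion.} One call, even with the oracle selected in superposition, is a sum of $\O(m)$ terms with bounded coefficients. Each term is a product of fixed contractions and at most four factors $|u_i\>$ or $\<u_i|$, and its net weight is at most one. By \eqref{eq:bra} and unitarity, the state after $n$ calls is within $\O(nm/\sqrt D)$ of $\mathcal H_n$.

If $n<2^m$, then $\mathcal H_{n-2^m}=\{0\}$. Using \eqref{eq:bra} once more, $\|\<u_m|\Psi\|=\O(m2^m/\sqrt D)$ for each output register. So some test succeeds with average probability $\O(m^32^{-m})<1/2$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}

Approximate local minima of polynomial least-squares problems can be prepared in time polylogarithmic in the dimension and polynomial in the inverse accuracy, without reading out any iterate. Weak loss keeps the copies on a common approximate trajectory, and amplifying the curvature state supplies a common perturbation that escapes saddles.

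The polynomials have high degree, and we have not optimized them. Theorem~\ref{thm:main} minimizes over complex vectors. Over the reals we have shown how to run gradient descent when the quadratic part is convex, but we have not proved a second-order guarantee. We also do not know whether Theorem~\ref{thm:flow} extends to all holomorphic polynomial vector fields.

\section*{Appendix}

\textbf{The proof of Lemma~\ref{lem:test}:}
\begin{proof}
A beam splitter maps displacements to displacements. So for (a) and (b) we may undo them, and assume that $z=0$ and that the other input is the vacuum. Each particle is then reflected independently with probability $\beta$. The number of particles in the main register can only decrease, which gives (b).

The reflected part is empty with probability $\tr(\rho q^n)=1-\Delta$. A purification of the joint state is therefore within trace distance $\sqrt\Delta$ of a pure state in which the reflected part is the vacuum. The main marginals of these two states also differ by at most $\sqrt\Delta$. The triangle inequality gives (a).

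For (c), let $\Pi_m$ project onto $n\le m$, and let $n_0=\sum_ja_j^\dagger a_j$. With $\alpha=\sqrt Nz$,
\[
n_0=n+\sum_j(\alpha_jb_j^\dagger+\bar\alpha_jb_j)+\|\alpha\|^2 .
\]
Thus $n_0$ raises $n$ by at most one. For $m<2N$ we have $\|n_0\Pi_m\|\le(\sqrt{m+1}+\|\alpha\|)^2\le6R^2N$. Hence
\[
\|(I-P)\Pi_N\|\le\bar N^{-N}\|n_0^N\Pi_N\|\le2^{-N}.
\]
It follows that $\|(I-P)W_z\|\le2^{-N}+q^N\le2e^{-\beta N}$. The last assertion follows from $W_z-PW_zP=(I-P)W_z+PW_z(I-P)$.
\end{proof}

\textbf{The proof of Lemma~\ref{lem:escape}:}
\begin{proof}
Suppose first that $\|\nabla f_\lambda(z)\|>\gamma$. Within distance $2s$ of $z$, a pseudo-orbit moves in the direction $-\nabla f_\lambda(z)$ at speed at least $\gamma-2s\Lambda-\zeta\ge\gamma/2$. Since $\gamma\tau/2>4s$, no point is trapped.

Otherwise $A=\nabla^2f_\lambda(z)$ has smallest eigenvalue $-\sigma<-\gamma$, with a unit eigenvector $u$. By \eqref{eq:hess}, $\re\<u,K\bar u\><-\gamma$, while $\|K\bar u\|\le\Lambda$. Suppose that $g$ and $g+\mu\bar u$ both give trapped points, where $\mu>8\zeta\tau/(r\gamma)$. Let $x(t)$ be the difference of two pseudo-orbits that witness this. Then
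\[
x(0)=\mu rK\bar u,\qquad\|x(t)\|\le4s,\qquad\|\dot x+Ax\|\le2s\Lambda\|x\|+2\zeta .
\]
Put $X=\sup_{t\le\tau}e^{-\sigma t}\|x(t)\|$. Since $\|e^{-At}\|=e^{\sigma t}$, Duhamel's formula gives
\[
e^{-\sigma t}\|x(t)-e^{-At}x(0)\|\le2s\Lambda\tau X+2\zeta\tau\le\frac{\gamma}{8\Lambda}X+\frac{\mu r\gamma}4 .
\]
Together with $\|x(0)\|\le\mu r\Lambda$, this implies $X\le2\mu r\Lambda$. So the right side is at most $\mu r\gamma/2$. The component of $e^{-\sigma\tau}e^{-A\tau}x(0)$ along $u$ has absolute value at least $\mu r\gamma$. Therefore
\[
\|x(\tau)\|\ge e^{\gamma\tau}\mu r\gamma/2>4\tau>4s,
\]
a contradiction.

So on every real line parallel to $\bar u$, the values of $g$ that give trapped points lie in an interval of length $8\zeta\tau/(r\gamma)$. The trapped set is closed by the Arzel\`a--Ascoli theorem, and hence measurable. The real coordinate of $g$ along $\bar u$ is independent of the other coordinates and has density at most $1/\sqrt\pi$. Fubini's theorem gives the bound.
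\end{proof}

\end{document}
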